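\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{^{\top}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\Pf}{\operatorname{Pf}}

\title{The order of the copositive hierarchy for nearly orthogonal spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuryatnikova and Vera bound the size of a spherical code using a convergent hierarchy of positive semidefinite approximations to the cone of copositive kernels. We determine every level of this hierarchy, up to absolute constant factors, for codes in $\R^n$ with inner products at most $s$, where $0\le s\le\frac14n^{-2/3}$. The value of level $r$ has order
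\[
\max\big\{n,\ \min\{sn^2,\ n^{4/3}(r+1)^{-1/3}\}\big\}.
\]
In the same range, Pfender's bound and the Bachoc--Vallentin three-point bound of unrestricted degree are below $4n$. Thus, at $s=\frac14n^{-2/3}$, each fixed level is weaker than these two bounds by a factor of order $n^{1/3}$, and a level linear in $n$ is necessary and sufficient to come within a constant factor of them.
\end{abstract}

\section{Introduction}\label{sec:intro}

A continuous symmetric kernel on a compact set is \emph{copositive} if each of its finite principal submatrices defines a quadratic form that is non-negative on non-negative vectors. Dobre et al.~\cite{DDFV} showed that optimization over such kernels gives the stability number of a compact topological packing graph. One such number is $A(n,s)$, the largest size of a set of unit vectors in $\R^n$ with pairwise inner products at most $s$. The kissing number is $A(n,\frac12)$.

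To make this formulation usable, Kuryatnikova and Vera~\cite{KV} extended the matrix cones of Pe\~na et al.~\cite{PVZ} to an increasing sequence $Q_0\subseteq Q_1\subseteq\dots$ of cones of copositive kernels. This gives upper bounds
\[
\nu_0(n,s)\ge\nu_1(n,s)\ge\dots\ge A(n,s),
\]
the first of which is the linear programming (LP) bound of Delsarte, Goethals and Seidel~\cite{DGS}. For kissing numbers in low dimensions, they found that level one comes close to the three-point bound of Bachoc and Vallentin~\cite{BV}. In \cite[Section 5]{KV} they argue that level one should be the weaker of the two, observe that level two might be stronger, and suggest combining the hierarchy with the three-point bound and with Pfender's refinement~\cite{Pfender} of the LP bound.

Later comparisons give inequalities between hierarchies. Bekker and de Oliveira Filho~\cite{BO} removed the strict feasibility assumption from the convergence theorem of~\cite{KV}. They also showed that the $k$-point bounds dominate the linear variant of the hierarchy; see also~\cite{Bekker}, and \cite{GL} for an earlier comparison on finite graphs. For finite graphs, exactness has been studied in detail. Vargas et al.~\cite{VVD} gave graphs with stability number $\alpha$ that need $\alpha-1$ levels, and Baek and Vargas~\cite{BaekV} proved that $\alpha-1$ levels of the related de Klerk--Pasechnik hierarchy suffice. These results do not say how much is gained by going from level one to level $r$ for spherical codes, or how far level $r$ can lag behind the three-point bound.

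We answer both questions for nearly orthogonal codes. Rankin~\cite{Rankin} proved that $A(n,0)=2n$, and Balla~\cite{Balla} proved that $A(n,s)=(2+o(1))n$ for $0\le s=o(n^{-2/3})$. Our main result, Theorem~\ref{thm:main}, gives the order of $\nu_r(n,s)$ for $0\le s\le\frac14n^{-2/3}$, uniformly in all three parameters. At the upper end of this range it reads
\[
\nu_r\big(n,\tfrac14n^{-2/3}\big)\asymp\frac{n^{4/3}}{(r+1)^{1/3}}\qquad(0\le r\le n),
\]
where $\asymp$ means equality up to absolute constant factors. So the hierarchy does improve on the LP bound by an unbounded factor, but this factor grows only as the cube root of the level. The lower bound holds for the full infinite dimensional programs, and hence for their polynomial restrictions of any degree.

As a consequence, in Section~\ref{sec:connection} we show that for these codes all levels up to a small constant times $n$ are strictly weaker than both the three-point bound and Pfender's bound. For a fixed level the gap has order $n^{1/3}$. To our knowledge, no unbounded gap between the hierarchy and the three-point bound has been published, even for level one. Our results concern angles close to $\pi/2$, and we make no claim about the kissing angle.

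The main work is in the lower bound. A dual solution of level $r$ imitates $r+2$ draws with replacement from a weighted code, and its value is the reciprocal of the probability that two draws agree. In our range, a code with many more than $n$ points would need many markedly negative inner products. Pfender's inequality excludes this, because one point cannot have many such neighbors. The hierarchy, however, counts these neighbors only through repeated draws. We hide the obstruction by adding a small population of points that are often drawn repeatedly, arranged so that they can account for every small pattern of negative inner products. Giving product weights to small subgraphs is a familiar way to build dual solutions, as in Feige and Krauthgamer~\cite{FK}.

The paper is organized as follows. Section~\ref{sec:prelim} recalls the hierarchy and derives its dual. Section~\ref{sec:order} states Theorem~\ref{thm:main} and proves the upper bound. Section~\ref{sec:construction} constructs the dual solution for the lower bound. Section~\ref{sec:connection} contains the comparison with the other bounds. The verification of the semidefinite constraints for our dual solution is postponed to Section~\ref{sec:proof}.

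\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$ and $0\le s<1$. We write $S^{n-1}$ for the unit sphere in $\R^n$, $O_n$ for the orthogonal group, $[r]=\{1,\dots,r\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $e$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

\subsection{The hierarchy and its dual}

A point of $(S^{n-1})^{r+2}$ is written $(x,y,z)$, with $z=(z_1,\dots,z_r)$. For a function $F$ of such a point, $\sigma(F)$ is its average over all permutations of the $r+2$ arguments. Following~\cite{KV}, we call $F$ \emph{2-PSD} if it is continuous and $F(\cdot,\cdot,z)$ is a symmetric positive semidefinite (PSD) kernel for every $z$.

We regard a continuous symmetric kernel $K(x,y)$ as a function of $(x,y,z)$ that does not depend on $z$. Then $K\in Q_r$ if and only if $\sigma(K)\ge\sigma(F)$ pointwise for some 2-PSD function $F$. The bound of level $r$ is
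\begin{equation}\label{eq:nu}
\begin{aligned}
\nu_r(n,s)=\inf\ &\lambda\\
\text{s.t. }&K(x,x)=\lambda-1&&\text{for all }x\in S^{n-1},\\
&K(x,y)=-1&&\text{whenever }x\tr y\le s,\\
&K\in Q_r.
\end{aligned}
\end{equation}
By \cite[Theorem 1]{KV}, the cones $Q_r$ increase with $r$ and consist of copositive kernels. Hence $\nu_r(n,s)\ge\nu_{r+1}(n,s)\ge A(n,s)\ge2n$.

Let $X_r\subseteq(S^{n-1})^{r+2}$ be the set of tuples in which any two entries are equal or have inner product at most $s$. This set is compact, and the indicator $\one_{x=y}$ is continuous on it.

\begin{definition}
A \emph{pseudo-sample} of level $r$ is a Borel probability measure $\mu$ on $X_r$ that is invariant under permutations of the entries and satisfies $\int F\,d\mu\ge0$ for every 2-PSD function $F$. Its \emph{collision probability} is $p(\mu)=\mu\{x=y\}$.
\end{definition}

\begin{lemma}\label{lem:dual}
The value $\nu_r(n,s)$ is the supremum of $1/p(\mu)$ over all pseudo-samples of level $r$.
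\end{lemma}

\begin{proof}
If $(K,\lambda)$ is feasible for~\eqref{eq:nu} and $\mu$ is a pseudo-sample, then $\lambda p(\mu)-1=\int K\,d\mu\ge0$.

Conversely, suppose that $\lambda p(\mu)>1$ for all pseudo-samples. Let $\mathcal U$ be the set of continuous functions $g$ on $X_r$ such that $\sigma(g)>\sigma(F)$ on $X_r$ for some 2-PSD function $F$. This is an open convex cone in the supremum norm. Its closure contains all non-negative functions, the restrictions of all 2-PSD functions, and all $g$ with $\sigma(g)=0$. So a non-zero signed measure that is non-negative on $\mathcal U$ is a positive multiple of a pseudo-sample. If $\lambda\one_{x=y}-1$ were outside $\mathcal U$, the Hahn--Banach theorem would therefore give a pseudo-sample with $\lambda p(\mu)\le1$. Hence $\lambda\one_{x=y}-1\in\mathcal U$. Let $F$ be a corresponding 2-PSD function.

With $t=x\tr y$, put
\[
K_0(x,y)=\lambda\frac{(t-s)_+}{1-s}-1,\qquad K_1(x,y)=(t-s)_+(1-t).
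\]
Then $\sigma(K_0)>\sigma(F)$ on $X_r$, and thus on an open neighborhood of $X_r$. The function $\sigma(K_1)$ is non-negative and vanishes only on $X_r$, so it is bounded away from zero outside this neighborhood. For large $\theta$, the pair $(K_0+\theta K_1,\lambda)$ is feasible for~\eqref{eq:nu}.
\end{proof}

\subsection{Gegenbauer polynomials and their properties}

For $m\ge3$, let $P_k^m$ be the Gegenbauer polynomial of degree $k$ for $S^{m-1}$, normalized by $P^m_k(1)=1$. We have $|P_k^m|\le1$ on $[-1,1]$, and
\[
P_0^m=1,\qquad P_1^m(t)=t,\qquad P_2^m(t)=\frac{mt^2-1}{m-1},\qquad P_3^m(t)=\frac{(m+2)t^3-3t}{m-1}.
\]
Schoenberg's theorem~\cite{Schoenberg} states that, for continuous $g$, the kernel $g(x\tr y)$ is PSD on $S^{m-1}$ if and only if $g=\sum_kc_kP_k^m$ with $c_k\ge0$ and $\sum_kc_k<\infty$.

\begin{lemma}\label{lem:geg}
For $m\ge3$, $k\ge3$ and $|t|\le1$, we have $|P_k^m(t)|\le C(|t|^3+|t|/m+1/m^2)$.
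\end{lemma}

\begin{proof}
For $k=3$ this follows from the formula above. For $k\ge4$ we use Laplace's representation $P_k^m(t)=\E(t+i\zeta\sqrt{1-t^2})^k$, where $\zeta$ is a coordinate of a uniform point of $S^{m-2}$. The number in parentheses has squared modulus at most $\min\{1,t^2+\zeta^2\}$. Hence $|P_k^m(t)|\le2t^4+2\E\zeta^4=2t^4+6/(m^2-1)$.
\end{proof}

\section{The hierarchy for nearly orthogonal codes}\label{sec:order}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\ge3$, $r\ge0$ and $0\le s\le\frac14n^{-2/3}$,
\[
c\,N_r(n,s)\le\nu_r(n,s)\le16\,N_r(n,s),\qquad
N_r(n,s):=\max\Big\{n,\ \min\Big\{sn^2,\ \frac{n^{4/3}}{(r+1)^{1/3}}\Big\}\Big\}.
\]
\end{theorem}

For $s\ge1/n$ the hierarchy thus passes through three phases. It stays within a constant factor of the LP bound until $r$ has order $1/(s^3n^2)$. It then decreases like $r^{-1/3}$. From level $n$ on, it has the order of $A(n,s)$. The theorem rests on the following two propositions.

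\begin{proposition}\label{prop:upper}
Let $0\le s\le\frac14n^{-2/3}$. Then $\nu_r(n,s)\le\max\{16n,2sn^2\}$ for $r\ge0$, and $\nu_r(n,s)\le\max\{16n,6n^{4/3}r^{-1/3}\}$ for $r\ge1$.
\end{proposition}

\begin{proposition}\label{prop:lower}
There are absolute constants $0<c_0\le1\le C_0$ such that $\nu_r(n,s)\ge c_0n^{4/3}r^{-1/3}$ whenever $1\le r\le c_0n$ and $C_0n^{-2/3}r^{-1/3}\le s<1$.
\end{proposition}

Proposition~\ref{prop:lower} is proved in Section~\ref{sec:construction}. The first estimate of Proposition~\ref{prop:upper} is, up to constants, Levenshtein's cubic bound~\cite{Lev}. For the second, we control the squares of the negative inner products at one point, as Pfender~\cite{Pfender} and Balla~\cite{Balla} do for codes. The gain in $r$ comes from weights that depend on the remaining $r-1$ points.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\E$ denote expectation under a pseudo-sample with collision probability $p$. By Lemma~\ref{lem:dual}, it suffices to bound $1/p$, and we may assume $p\le1/(16n)$. We will use
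\[
2\sqrt s\le1,\qquad s^{3/2}\le\frac1{8n},\qquad s^2\le\frac1{16n},\qquad s^3\le\frac1{64n^2}.
\]
Put $t=x\tr y$ and $u=u(x,y)=(-t)_+$. The kernels $t$, $t^2-1/n$ and $t^3$ are PSD, and $(t_+)^k\le\one_{x=y}+s^k$ on $X_r$. Therefore
\begin{equation}\label{eq:moments}
\E u\le p+s,\qquad\E u^2\ge\frac1n-p-s^2\ge\frac7{8n},\qquad\E u^3\le p+s^3.
\end{equation}
The Cauchy--Schwarz inequality gives $(p+s)(p+s^3)\ge49/(64n^2)$. Both $p^2$ and $(p+s)s^3$ are at most $1/(64n^2)$, so $ps\ge1/(2n^2)$. This proves the first estimate.

Now let $r\ge1$. Define
\[
b=4n(p+s^3)>0,\qquad\phi=\min\{(u-2\sqrt s)_+,\,b\},\qquad\Phi=\E[u\phi].
\]
We have $u-\phi\le2\sqrt s+(u-b)_+\le2\sqrt s+u^2/(4b)$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:Phi}
\Phi\ge\frac7{8n}-2\sqrt s\,(p+s)-\frac1{16n}\ge\frac1{2n}.
\end{equation}
For $v\in S^{n-1}$ define the following continuous functions, which also depend on $z$:
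\[
D(v)=b^2+\sum_{i=2}^r\phi(v,z_i)^2,\qquad
g(v)=\frac{\phi(v,z_1)\sqrt{D(z_1)}}{D(v)+D(z_1)},\qquad
\psi(v)=g(v)\,u(v,z_1).
\]
The function $g(x)g(y)\big(x\tr y-(x\tr z_1)(y\tr z_1)\big)$ is 2-PSD. Where $g(x)g(y)>0$, we have $(x\tr z_1)(y\tr z_1)=u(x,z_1)u(y,z_1)\ge4s$. Hence on $X_r$ this function is at most $\one_{x=y}\,g(x)^2-\frac34\psi(x)\psi(y)$. Moreover, with the convention $0/0=0$,
\[
g(x)^2\le\frac{\phi(x,z_1)^2}{4D(x)}\le\frac14\cdot\frac{\phi(x,z_1)^2}{\sum_{i=1}^r\phi(x,z_i)^2}.
\]
By symmetry in $z_1,\dots,z_r$, we get $\E[\one_{x=y}\,g(x)^2]\le p/(4r)$, and therefore
\[
\E[\psi(x)\psi(y)]\le\frac p{3r}.
\]

For every real $\theta$, the function $\big(\psi(x)-\theta\sqrt{D(z_1)}\big)\big(\psi(y)-\theta\sqrt{D(z_1)}\big)$ is 2-PSD. It follows that
\[
\Big(\E\big[\psi(x)\sqrt{D(z_1)}\big]\Big)^2\le\E[\psi(x)\psi(y)]\cdot\E D(z_1).
\]
Here $\psi(x)\sqrt{D(z_1)}=(u\phi)(x,z_1)\,D(z_1)/(D(x)+D(z_1))$. Exchanging $x$ and $z_1$ shows that its expectation is $\Phi/2$. Also $\E D(z_1)\le b^2+r\Phi$, because $\phi\le u$. Thus
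\[
\frac{\Phi^2}4\le\frac{pb^2}{3r}+\frac{p\Phi}3.
\]
By~\eqref{eq:Phi} we have $p\le\Phi/8$, so $pb^2\ge\frac58r\Phi^2\ge5r/(32n^2)$. Substituting the value of $b$ gives $(p+s^3)^3\ge5r/(512n^4)$. We conclude that $p\ge(\frac15-\frac1{64})r^{1/3}n^{-4/3}\ge\frac16r^{1/3}n^{-4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:upper}. For $r=0$ we use $sn^2\le n^{4/3}$, and for $r\ge1$ we use $6r^{-1/3}\le8(r+1)^{-1/3}$.

For the lower bound, recall that $\nu_r(n,s)\ge2n$. We may therefore assume $s>0$. Let $r'=\max\{r+1,\lceil C_0^3/(s^3n^2)\rceil\}$. Then
\[
\nu_r(n,s)\ge\nu_{r'}(n,s)\ge c_0n^{4/3}(r')^{-1/3}.
\]
The last inequality is Proposition~\ref{prop:lower} if $r'\le c_0n$, and follows from $\nu_{r'}(n,s)\ge2n$ otherwise. Since $C_0^3/(s^3n^2)\ge1$, rounding it up at most doubles it. So the right-hand side is at least $\frac{c_0}{2C_0}\min\{sn^2,n^{4/3}(r+1)^{-1/3}\}$.
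\end{proof}

\begin{remark}
The range of $s$ in Theorem~\ref{thm:main} is optimal up to the constant $\frac14$. For infinitely many $n$, a construction of Sidel'nikov gives codes of size $\Theta(n^{4/3})$ with $s=\Theta(n^{-2/3})$; see~\cite{Balla}. For these parameters no level has order $n$.
\end{remark}

\section{A pseudo-sample with few collisions}\label{sec:construction}

Let $H$ be the disjoint union of all connected graphs with at most six vertices, one from each isomorphism class. Its number of vertices $h$ is an absolute constant.

Let $M$ be a sufficiently large absolute constant. Here and in Section~\ref{sec:proof}, the constants $C$ and $O(\cdot)$ do not depend on $M$. Assume $1\le r\le n/M^7$ and put
\begin{equation}\label{eq:param}
a=\Big(\frac{Mr}n\Big)^{1/3}\le M^{-2},\qquad q=\frac ar,\qquad\tau=\frac{Ma^2}r,\qquad\rho=M^2a^4r.
\end{equation}
In particular, $\tau=Maq$ and $1/n=a^2q/M$.

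\subsection{Patterns and their weights}

\begin{definition}
A \emph{pattern} on a finite index set is a partition of that set into blocks, each of which is of one of two kinds.
\begin{itemize}
\item A \emph{light} block $B$ has at most six elements and carries a connected graph with vertex set $B$. Its weight is $q^{\,l}$, where $l$ is the number of edges.
\item A \emph{heavy} block $B$ has any size and carries a map $\pi:B\to V(H)$. Its weight is $\rho\,r^{-|B|}\,2^{-|\pi(B)|}$.
\end{itemize}
The weight $W$ of a pattern is the product of the weights of its blocks.
\end{definition}

Two indices \emph{coincide} if they are equal, or lie in one heavy block and have the same image. They are \emph{linked} if they are adjacent in a light block, or lie in one heavy block and have adjacent images. We call the classes of coinciding indices \emph{sites}. The links define a graph on the sites with maximum degree at most five. If $\Gamma$ is its adjacency matrix, then
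\begin{equation}\label{eq:gram}
\frac1{1+\tau}\big(I-a\Gamma+\tau ee\tr\big)
\end{equation}
is positive definite, has unit diagonal, and has off-diagonal entries at most $\tau$.

We use $x$ and $y$ also as names of two indices, and define a probability measure $\mu$ in three steps. Choose a pattern on $\{x,y\}\cup[r]$ with probability proportional to its weight. Assign to its sites unit vectors in $\R^n$ with Gram matrix~\eqref{eq:gram}, which is possible because $r+2\le n$, and give each index the vector of its site. Finally, apply a Haar-distributed element of $O_n$.

The measure $\mu$ is invariant under $O_n$ and under permutations of the entries. It is supported on $X_r$ whenever $s\ge\tau$. The next proposition shows that it is then a pseudo-sample.

\begin{proposition}\label{prop:psd}
If $M$ is large enough, then $\int F\,d\mu\ge0$ for every 2-PSD function $F$.
\end{proposition}

We prove Proposition~\ref{prop:psd} in Section~\ref{sec:proof}.

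\subsection{Extending a pattern by two indices}\label{subsec:ext}

A pattern restricts to a subset of its indices as follows. A light block is replaced by the connected components of the graph induced on its remaining indices. A heavy block keeps its remaining indices, with the restricted map. Empty blocks are discarded. Restriction preserves coincidences and links.

Fix a pattern $\omega$ on $[r]$. A \emph{move} is a pattern $\alpha$ on $\{x\}\cup[r]$ that restricts to $\omega$. Its \emph{rate} is $w_\alpha=W(\alpha)/W(\omega)$. There are four kinds of moves.
\begin{itemize}
\item A \emph{light} move links $x$ to a possibly empty set $S$ of indices from light blocks. The resulting light block of $x$ must have size $j(\alpha)\le6$. The rate is $q^{|S|}$.
\item A \emph{heavy} move adds $x$ to a heavy block $B$, with image outside $\pi(B)$. The rate is $1/(2r)$.
\item A \emph{repeating} move adds $x$ to a heavy block $B$, with image in $\pi(B)$. The rate is $1/r$.
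\item An \emph{opening} move makes $\{x\}$ a heavy block. There are $h$ such moves, each of rate $\rho/(2r)$.
\end{itemize}
A move \emph{touches} those blocks of $\omega$ that are contained in the block of $x$. It is \emph{free} if it touches none. The free moves are the opening moves and the light move with $S=\emptyset$. Their total rate is $1+hM^2a^4/2\in[1,2]$.

An \emph{extension} is a pattern $\xi$ on $\{x,y\}\cup[r]$ that restricts to $\omega$. Its rate is $w_\xi=W(\xi)/W(\omega)$. Deleting $y$ gives a move $\alpha$. Deleting $x$ and renaming $y$ gives a move $\beta$. The extensions with a given pair $(\alpha,\beta)$ are as follows.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} Let $\alpha$ and $\beta$ be light. There is an extension of rate $w_\alpha w_\beta$ in which $x,y$ are not linked, and one of rate $qw_\alpha w_\beta$ in which they are linked, provided in each case that no light block exceeds size six. The first can be missing only if $\alpha,\beta$ touch a common block and $j(\alpha)+j(\beta)\ge8$. The second can be missing only if $j(\alpha)+j(\beta)\ge7$.
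\item\label{E2} Let $\alpha=\beta$ be heavy. There is one extension. Its rate is $2w_\alpha^2$, and $x,y$ coincide in it.
\item\label{E3} Let $\alpha$ and $\beta$ be opening. One extension has the blocks $\{x\},\{y\}$ and rate $w_\alpha w_\beta$. The other has the block $\{x,y\}$. Its rate is $\rho/(2r^2)$ if $\alpha=\beta$, in which case $x,y$ coincide, and $\rho/(4r^2)$ otherwise.
\item\label{E4} In every other case there is exactly one extension, and its rate is $w_\alpha w_\beta$.
\end{enumerate}

\begin{lemma}\label{lem:coll}
We have $p(\mu)\le C\rho/r^2$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the total weight of all patterns on $j$ indices, with $Z_0=1$ and the parameters~\eqref{eq:param} fixed. Adding a light singleton does not change the weight, so $Z_j\le Z_{j+1}$. Let $b(\omega)$ be the number of heavy blocks of a pattern $\omega$ on $[r]$. Counting patterns with one marked heavy block gives
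\[
\sum_\omega W(\omega)\,b(\omega)\le\sum_{j=1}^r\binom rj\,h^j\rho\,r^{-j}Z_{r-j}\le\rho\exp(h)\,Z_r.
\]
The extensions of $\omega$ in which $x$ and $y$ coincide have total rate at most $h(\rho+b(\omega))/r^2$. Multiply by $W(\omega)$, sum over $\omega$, and divide by $Z_{r+2}\ge Z_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $M$ as in Proposition~\ref{prop:psd}. Let $1\le r\le n/M^7$ and $s\ge\tau=M^{5/3}n^{-2/3}r^{-1/3}$. Then $\mu$ is a pseudo-sample, and Lemmas~\ref{lem:dual} and~\ref{lem:coll} give
\[
\nu_r(n,s)\ge\frac{r^2}{C\rho}=\frac{n^{4/3}r^{-1/3}}{CM^{10/3}}.\qedhere
\]
\end{proof}

\section{Connection to the three-point bound and Pfender's bound}\label{sec:connection}

We first recall what we need of the two bounds. Put
\[
g(t)=\begin{cases}\sqrt{t^2-s},&t\le-\sqrt s,\\0,&t>-\sqrt s,\end{cases}
\qquad\psi(t)=(t-s)_+-g(t)^2.
\]
Up to the factor $1-s$, the function $\psi$ is the one in \cite[Theorem 4.3]{Pfender}. Pfender's bound $\Pf(n,s)$ is the infimum of $1+f(1)$ over all finite non-negative combinations $f$ of $\psi$ and the polynomials $P_k^n$ such that $f\le-1$ on $[-1,s]$.

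Let $\BV(n,s)$ be the infimum, over all degrees, of the program in \cite[Theorem 4.2]{BV}. We use only those of its solutions in which the $2\times2$ matrix variable is zero. Let $f$ be a finite non-negative combination of the $P^n_k$ with $k\ge1$. Let $G(u,v,t)$ be a finite non-negative combination of terms
\begin{equation}\label{eq:terms}
g_0(u)g_0(v),\qquad g_1(u)g_1(v)(t-uv),\qquad P_k^n(t),
\end{equation}
where $g_0,g_1$ are polynomials. These terms are admissible by \cite[Theorem 3.2 and Proposition 3.6]{BV}. Suppose that
\begin{equation}\label{eq:bv}
G\le0\text{ on }[-1,s]^3,\qquad f(u)+G(u,u,1)+2G(1,u,u)\le-1\text{ on }[-1,s].
\end{equation}
Then $f$ and the symmetrization of $G$ form a feasible solution, so $\BV(n,s)\le1+f(1)+G(1,1,1)$.

The next estimate comes from applying Pfender's function in the range studied by Balla, and it recovers Balla's bound $(2+o(1))n$. We include the short proof to make the comparison self-contained.

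\begin{proposition}\label{prop:bv}
For $0\le s\le\frac14n^{-2/3}$, both $\Pf(n,s)$ and $\BV(n,s)$ are at most
\[
\frac{(2+\sqrt s)\,n}{1-n(s^{3/2}+s^2)}<4n.
\]
\end{proposition}

\begin{proof}
Let $\delta=1/n-s^{3/2}-s^2\ge13/(16n)$ and $f(t)=\sqrt s\,t+t^2-1/n$. This $f$ is a non-negative combination of $P_1^n$ and $P_2^n$. For $t\le0$ we have
\[
f(t)+\psi(t)+1/n=\sqrt s\,t+\min\{t^2,s\}\le0,
\]
and for $0\le t\le s$ the left-hand side is at most $s^{3/2}+s^2$. So $f+\psi\le-\delta$ on $[-1,s]$, and
\[
\Pf(n,s)\le1+\frac{f(1)+1-s}\delta\le\frac{2+\sqrt s}\delta<4n.
\]

For the three-point bound, take
\[
G(u,v,t)=\frac{\psi(u)\psi(v)+g(u)g(v)(t-uv)}{1-s}.
\]
On $[-1,s]$ we have $\psi=-g^2$, and for $u,v\le-\sqrt s$ we have $g(u)g(v)\le uv-s$. Hence $G\le0$ on $[-1,s]^3$. Substitution gives $G(1,1,1)=1-s$, and $G(u,u,1)+2G(1,u,u)=\psi(u)$ for $u\le s$. Thus $(f/\delta,G/\delta)$ satisfies~\eqref{eq:bv}, with the same objective value as above.

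It remains to pass to polynomials. Fix a feasible polynomial $f_*$ for the LP bound, that is, a non-negative combination of the $P^n_k$ with $f_*\le-1$ on $[-1,s]$. Replace $g$ and $\psi$ by polynomials so that $G$ changes by at most $\varepsilon$ on $[-1,1]^3$, and add $\varepsilon f_*(t)$ to $G$. The result is a combination of terms~\eqref{eq:terms} and is non-positive on $[-1,s]^3$. The second condition in~\eqref{eq:bv} is restored by scaling with a factor that tends to one as $\varepsilon\to0$.
\end{proof}

Since both bounds are at least $A(n,s)\ge2n$, Theorem~\ref{thm:main} and Proposition~\ref{prop:bv} give the size of the gap.

\begin{corollary}\label{cor:gap}
Let $n\ge3$ and $s=\frac14n^{-2/3}$. Uniformly for $0\le r\le n$,
\[
\frac{\nu_r(n,s)}{\BV(n,s)}\asymp\frac{\nu_r(n,s)}{\Pf(n,s)}\asymp\frac{\nu_r(n,s)}{A(n,s)}\asymp\Big(\frac n{r+1}\Big)^{1/3}.
\]
In particular, there is an absolute constant $c'>0$ such that $\nu_r(n,s)$ is larger than both $\BV(n,s)$ and $\Pf(n,s)$ whenever $r+1\le c'n$.
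\end{corollary}

Section 5 of \cite{KV} also considers sums of kernels from $Q_0$, $Q_1$ and $Q_2$. The cones are nested and convex, so $Q_0+\dots+Q_r=Q_r$, and Corollary~\ref{cor:gap} applies to such sums. No sum of boundedly many levels dominates either the three-point bound or Pfender's bound for all spherical codes.

\section{Proof of Proposition~\ref{prop:psd}}\label{sec:proof}

We first reduce the statement to a family of finite quadratic forms. Since $\mu$ is $O_n$-invariant, we may average $F$ over $O_n$ and assume that it is invariant too.

Group the patterns on $[r]$ into classes, putting two patterns in the same class if they have the same coincidences and links. Fix a class $\Omega$. All extensions of all patterns in $\Omega$ can be realized with one and the same tuple $z$. It suffices to show that their total contribution to $\int F\,d\mu$ is non-negative.

Let $U$ be the orthogonal complement of $z_1,\dots,z_r$, let $m=\dim U\ge n/2$, and write $P_k=P_k^m$. A move $\alpha$ determines the inner products $x\tr z_i$, and hence the projection $\chi_\alpha$ of $x$ onto $U^\perp$. Let $\Lambda$ be the finite set of projections arising from moves of patterns in $\Omega$. For $\chi,\chi'\in\Lambda$ and unit vectors $\hat x,\hat y\in U$, invariance allows us to write
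\[
F\Big(\chi+\sqrt{1-\|\chi\|^2}\,\hat x,\ \chi'+\sqrt{1-\|\chi'\|^2}\,\hat y,\ z\Big)=F_{\chi\chi'}(\hat x\tr\hat y),
\]
where $F_{\chi\chi'}=F_{\chi'\chi}$ is continuous. For each $f:\Lambda\to\R$, the kernel $\sum_{\chi,\chi'}f(\chi)f(\chi')F_{\chi\chi'}(\hat x\tr\hat y)$ is PSD. By Schoenberg's theorem and polarization,
\[
F_{\chi\chi'}(t)=\sum_{k\ge0}C_k(\chi,\chi')P_k(t),
\]
where the series converges absolutely and every matrix $C_k$ is PSD. If $\|\chi\|=1$, then $F_{\chi\chi'}$ is constant, so $C_k(\chi,\cdot)=0$ for $k\ge1$.

Decompose each $C_k$ into matrices of rank one. It is then enough to prove
\begin{equation}\label{eq:goal}
\sum_{\omega\in\Omega}W(\omega)\,\cF_k(\omega)\ge0,\qquad
\cF_k(\omega):=\sum_{\xi\text{ extension of }\omega}w_\xi\,f_\alpha f_\beta\,P_k(t_\xi),
\end{equation}
for all $k\ge0$ and all $f:\Lambda\to\R$, where $f$ vanishes on unit vectors if $k\ge1$. Here $(\alpha,\beta)$ is the pair of moves of $\xi$, $f_\alpha=f(\chi_\alpha)$, and $t_\xi=\hat x\tr\hat y$. If $\alpha$ or $\beta$ is repeating, then the value of $t_\xi$ is irrelevant, because either $k=0$ or $f_\alpha f_\beta=0$. All free moves have the same projection, and we write $f_0$ for the value of $f$ there.

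Fix $k$ and $f$, and define
\[
\cL(\omega)=\frac{M^2}r\sum_{\alpha\text{ light}}a^{5-j(\alpha)}\,w_\alpha f_\alpha^2,\qquad
\cH(\omega)=\frac1r\sum_{\alpha\text{ heavy or opening}}w_\alpha f_\alpha^2.
\]
A single form $\cF_k(\omega)$ may be negative. We will show that collisions contribute at least $\cH/2$ to it, and that all losses are small compared with $\cH+\cL$. The next lemma lets the gain of one pattern pay for the loss of another in the same class.

\begin{lemma}\label{lem:transfer}
We have $\sum_{\omega\in\Omega}W(\omega)\cL(\omega)\le64\sum_{\omega\in\Omega}W(\omega)\cH(\omega)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a light move of a pattern in $\Omega$, let $B$ be the block of $x$, and let $j=|B|\le6$. Choose an isomorphism from the graph on $B$ to a component of $H$, and use it to turn $B$ into a heavy block. The resulting pattern $\alpha'$ has the same coincidences and links as $\alpha$. So it is a heavy or opening move of a pattern in $\Omega$, and $f_{\alpha'}=f_\alpha$. The map $\alpha\mapsto\alpha'$ is injective, since $B$ and its graph can be read off from $\alpha'$.

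The weight of $B$ in $\alpha$ is at most $q^{j-1}$, and its weight in $\alpha'$ is $\rho r^{-j}2^{-j}$. By~\eqref{eq:param}, $M^2a^{5-j}q^{j-1}=\rho r^{-j}$. Hence $M^2a^{5-j}W(\alpha)\le64\,W(\alpha')$. Multiply by $f_\alpha^2/r$ and sum over $\alpha$.
\end{proof}

From now on we fix $\omega\in\Omega$ and omit it from the notation.

\begin{lemma}\label{lem:geom}
For each non-repeating move $\alpha$ there is a number $\gamma_\alpha\in[\frac12\sqrt\tau,2\sqrt\tau]$, the same for all free moves, with the following property. Let $\xi$ be an extension whose moves $\alpha,\beta$ are not repeating and in which $x,y$ do not coincide.
\begin{enumerate}[label=\alph*.]
\item If $x,y$ are not linked, then $t_\xi=\gamma_\alpha\gamma_\beta+O(a^2)$. The error term is zero unless $\alpha$ and $\beta$ touch a common block.
\item If $x,y$ are linked, then $-2a\le t_\xi\le-a/2$.
\end{enumerate}
\end{lemma}

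\begin{proof}
Let $\Gamma$ be the adjacency matrix of the sites of $\omega$, and let $R=(I-a\Gamma)^{-1}=\sum_{i\ge0}a^i\Gamma^i$. The entries of $R$ are non-negative, its row sums are at most $2$, and its entries between sites of different blocks vanish. Let $v_\alpha$ be the indicator vector of the sites linked to $x$ in $\alpha$; there are at most five of them. Put
\[
c_\alpha=1+a\,e\tr Rv_\alpha=1+O(a),\qquad\tau'=\frac\tau{1+\tau e\tr Re}\in[\tau/2,\tau],
\]
where we used $\tau e\tr Re\le2Ma^2\le1$.

Let $x_U,y_U$ be the projections of $x,y$ onto $U$. By~\eqref{eq:gram} and the identity $(R^{-1}+\tau ee\tr)^{-1}=R-\tau'Ree\tr R$,
\begin{align*}
(1+\tau)\,x_U\tr y_U&=\tau-a\one_{\text{linked}}-(\tau e-av_\alpha)\tr(R-\tau'Ree\tr R)(\tau e-av_\beta)\\
&=\tau'c_\alpha c_\beta-a\one_{\text{linked}}-a^2v_\alpha\tr Rv_\beta.
\end{align*}
In the same way, $\ell_\alpha:=\sqrt{1+\tau}\,\|x_U\|$ satisfies $\ell_\alpha^2=1+\tau'c_\alpha^2-a^2v_\alpha\tr Rv_\alpha=1+O(a)$. With $\gamma_\alpha=\sqrt{\tau'}\,c_\alpha/\ell_\alpha$ we obtain
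\[
t_\xi=\gamma_\alpha\gamma_\beta-\frac{a\one_{\text{linked}}+a^2v_\alpha\tr Rv_\beta}{\ell_\alpha\ell_\beta}.
\]
We have $0\le v_\alpha\tr Rv_\beta\le10$, and this number is zero unless $\alpha,\beta$ touch a common block. Since $\gamma_\alpha\gamma_\beta\le4\tau\le4a/M$, both claims follow.
\end{proof}

In particular, $|t_\xi|\le2a$ in both cases of the lemma. By~\eqref{eq:param} we have $1/m\le2a^3/r$ and $\tau\le a^{3/2}/r$. So the formulas for $P_1,P_2$ and Lemma~\ref{lem:geg} give
\begin{align}
|P_k(t)|&\le Ca^{\min\{k,3\}}&&\text{for }k\ge1,\ |t|\le2a,\label{eq:P1}\\
|P_k(t)|&\le Ca^4/r&&\text{for }k\ge3,\ |t|\le4\tau.\label{eq:P2}
\end{align}

\begin{lemma}\label{lem:local}
We have $\cF_k\ge\frac12\cH-\frac CM(\cH+\cL)$.
\end{lemma}

\begin{proof}
\emph{Step 1: linear sums.} Let $T_j$ be the sum of $w_\alpha|f_\alpha|$ over the light moves with $j(\alpha)=j$. Let $T_{j,B}$ be the part of this sum that comes from moves touching the block $B$. Let $T$ be the sum of $w_\alpha|f_\alpha|$ over all moves that are neither free nor repeating.

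The light moves with $j(\alpha)\ge2$ have total rate at most $(1+q)^r-1\le2a$. The light moves touching a given block have total rate at most $6q(1+q)^r\le12q$, and a light move touches at most five blocks. The Cauchy--Schwarz inequality therefore gives, for $2\le j\le6$,
\begin{equation}\label{eq:T}
T_1^2=f_0^2\le\frac r{M^2a^4}\,\cL,\qquad
T_j^2\le\frac{2ra^{j-4}}{M^2}\,\cL,\qquad
\sum_BT_{j,B}^2\le\frac{60a^{j-4}}{M^2}\,\cL.
\end{equation}
There are at most $r$ heavy blocks, so the heavy moves have total rate at most $h/2$. The square of their contribution to $T$ is thus at most $hr\cH/2$. As $Ma\le1$, we obtain
\begin{equation}\label{eq:Ttot}
T^2\le\frac{Cr}{M^2a^2}(\cH+\cL).
\end{equation}

\emph{Step 2: comparison with independent moves.} Put $\gamma_\alpha=0$ for repeating moves. Let
\[
\cM_k=\sum_{\alpha,\beta}w_\alpha w_\beta f_\alpha f_\beta P_k(\gamma_\alpha\gamma_\beta),
\]
where the sum runs over all pairs of moves. Let $\cA_k$ be the part of $\cF_k$ that comes from the linked extensions in~\ref{E1}. We claim that
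\begin{equation}\label{eq:compare}
\cF_k-\cM_k-\cA_k\ge\tfrac12\cH-Ca\cH-CM^{-2}\cL.
\end{equation}
A pair containing a repeating move contributes equally to $\cF_k$ and $\cM_k$. By \ref{E1}--\ref{E4} and Lemma~\ref{lem:geom}a, all remaining terms on the left cancel, except for those in the following five groups.
\begin{enumerate}[label=(\roman*)]
\item \emph{Collisions.} A heavy move $\alpha=\beta$ contributes $w_\alpha^2f_\alpha^2\big(2-P_k(\gamma_\alpha^2)\big)\ge w_\alpha f_\alpha^2/(2r)$. An opening move $\alpha=\beta$ contributes $\rho f_\alpha^2/(2r^2)=w_\alpha f_\alpha^2/r$. The total is at least $\cH/2$.
\item \emph{Two different opening moves, with the block $\{x,y\}$.} Each such pair contributes $\rho f_0^2P_k(t_\xi)/(4r^2)$. We have $P_k(t_\xi)\ge-Ca$, by~\eqref{eq:P1} or because $k=0$. The total is at least $-Ca\cH$.
\item \emph{Two different heavy moves touching the same block.} Here $|P_k(t_\xi)-P_k(\gamma_\alpha\gamma_\beta)|\le Ca$. The heavy moves touching one block have total rate at most $h/(2r)$. By the Cauchy--Schwarz inequality in each block, the total is at least $-Ca\cH$.
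\item \emph{Light moves touching a common block, whose unlinked extension exists.} Here $|P_k(t_\xi)-P_k(\gamma_\alpha\gamma_\beta)|\le Ca^2$. This is trivial for $k=0$, and follows from Lemma~\ref{lem:geom}a for $k=1$ and from~\eqref{eq:P1} for $k\ge2$. By~\eqref{eq:T}, the total is at least
\[
-Ca^2\sum_B\Big(\sum_{j=2}^6T_{j,B}\Big)^2\ge-CM^{-2}\cL.
\]
\item \emph{Light moves whose unlinked extension is missing.} By~\ref{E1} and~\eqref{eq:T}, the total is at least
\[
-\sum_{j+j'\ge8}\sum_BT_{j,B}T_{j',B}\ge-\frac{60}{M^2}\sum_{j+j'\ge8}a^{(j+j'-8)/2}\,\cL\ge-CM^{-2}\cL,
\]
where $j,j'$ range over $\{2,\dots,6\}$.
\end{enumerate}
This proves~\eqref{eq:compare}. Since $a\le1/M$, it remains to show that
\begin{equation}\label{eq:rest}
\cM_k+\cA_k\ge-\frac CM(\cH+\cL).
\end{equation}

\emph{Step 3: proof of \eqref{eq:rest}.} We distinguish four cases.

Let $k=0$. Then $\cM_0$ is a square. The sum $\cA_0$ equals $q\big(\sum_{\alpha\text{ light}}w_\alpha f_\alpha\big)^2$ minus the terms whose linked extension is missing. By~\ref{E1},
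\[
\cA_0\ge-q\sum_{j+j'\ge7}T_jT_{j'}.
\]
If $j,j'\ge2$ and $j+j'\ge7$, then \eqref{eq:T} gives $qT_jT_{j'}\le2M^{-2}a^{(j+j'-6)/2}\cL\le2M^{-2}\cL$. The only other case is $\{j,j'\}=\{1,6\}$, for which it gives $qT_1T_6\le\sqrt2\,M^{-2}\cL$.

Let $k=1$. Then $\cM_1=\big(\sum_\alpha w_\alpha\gamma_\alpha f_\alpha\big)^2$. In absolute value, the free moves contribute at least $\frac12\sqrt\tau\,|f_0|$ to this sum, and the others contribute at most $2\sqrt\tau\,T$. Together with Lemma~\ref{lem:geom}b, this gives
\[
\cM_1\ge\frac\tau8f_0^2-4\tau T^2,\qquad|\cA_1|\le2aq(|f_0|+T)^2\le4aq(f_0^2+T^2).
\]
Recall that $\tau=Maq$. For $M\ge32$ we get $\cM_1+\cA_1\ge-5\tau T^2$, and \eqref{eq:rest} follows from~\eqref{eq:Ttot}.

Let $k=2$. From the formula for $P_2$,
\[
\cM_2\ge-\frac1{m-1}\Big(\sum_\alpha w_\alpha f_\alpha\Big)^2\ge-\frac Cn(f_0^2+T^2)=-\frac{Ca^2q}M(f_0^2+T^2).
\]
For a linked extension, Lemma~\ref{lem:geom}b gives $a^2/8\le P_2(t_\xi)\le4a^2$. The linked extension in which both moves are the free light move always exists. Hence
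\[
\cA_2\ge a^2q\big(\tfrac18f_0^2-8|f_0|T-4T^2\big)\ge a^2q\big(\tfrac1{16}f_0^2-CT^2\big).
\]
For large $M$ we get $\cM_2+\cA_2\ge-Ca^2qT^2$, and \eqref{eq:rest} again follows from~\eqref{eq:Ttot}.

Let $k\ge3$. We apply \eqref{eq:P2} to $\cM_k$ and \eqref{eq:P1} to $\cA_k$. Since $qa^3=a^4/r$, the estimates \eqref{eq:T} and~\eqref{eq:Ttot} give
\[
|\cM_k|+|\cA_k|\le\frac{Ca^4}r(f_0^2+T^2)\le\frac C{M^2}(\cH+\cL).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
By Lemmas~\ref{lem:local} and~\ref{lem:transfer},
\[
\sum_{\omega\in\Omega}W(\omega)\,\cF_k(\omega)\ge\Big(\frac12-\frac{65C}M\Big)\sum_{\omega\in\Omega}W(\omega)\,\cH(\omega).
\]
The constant $C$ does not depend on $M$, $n$, $r$, $k$, $f$ or $\Omega$. For $M$ large enough the right-hand side is non-negative, which proves~\eqref{eq:goal}.
\end{proof}

\end{document}
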